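# FOURIER AND HERMITE SERIES REGRESSION ESTIMATES: A SHORT CONSISTENCY PROOF UNDER A CORRECTED MOMENT CONDITION

Claude

*Autonomous unpublished manuscript*

## Summary

Greblicki and Pawlak (1985) assert that the Fourier and Hermite series estimates of $m(x)=\mathrm E\{Y|X=x\}$ converge in probability at almost every point. Their assumptions are that $\mathrm E|Y|<\infty$, that the density $f$ of $X$ and the product $mf$ lie in some $L_p$, $p>1$, and that the number of terms grows suitably. We show that this is false, even for uniform $X$ and $m=0$. We prove it, almost everywhere on $\{f>0\}$, when in addition $\mathrm E|Y|\log^a(e+|Y|)<\infty$ for some $a>1$. No exponent $a<1/2$ suffices. One elementary argument controls the random error of both estimates. The bias is treated, as in the original, by the Carleson–Hunt theorem and Szegő's equiconvergence theorem.

*Key words and phrases*: Regression function, Fourier series, Hermite series, pointwise consistency, counterexample.

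## 1. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed, let $\mathrm E|Y|<\infty$, and let $X$ have a density $f$. Put $m(x)=\mathrm E\{Y|X=x\}$ and $g=mf$. Greblicki and Pawlak [7] studied the estimate $\hat m=\hat g/\hat f$, where

$$\hat g(x)=\frac1n\sum_{j=1}^nY_j\varphi_N(x,X_j),\qquad \hat f(x)=\frac1n\sum_{j=1}^n\varphi_N(x,X_j).$$

Here $N=N(n)\ge1$, and $\varphi_N$ is the kernel of the $N$th partial sum of the trigonometric or the Hermite series. We write $M=N$ in the first case and $M=N^{1/2}$ in the second, and set $\hat m=0$ when $\hat f=0$.

The main result of [7], given there as Theorems 1 and 5, says that $\hat m(x)\to m(x)$ in probability for almost all $x$ if $f,g\in L_p$ for some $p>1$ and

$$N(n)\to\infty,\qquad M/n\to0. \tag{1}$$

**This statement is false, so it cannot be proved at its printed strength.** A minor defect concerns points with $f(x)=0$. There [7] defines $m(x)=0$, whereas $Y\equiv1$ gives $\hat m(x)=1$ almost surely. Such points must be excluded.

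The serious defect follows formula (6) of [7]. After $Y$ is truncated, the remainder is integrated against the absolute value of the Dirichlet kernel, and the result has to be small uniformly in $N$. But the $L_1$ norm of that kernel grows like $\log N$. Section 6 shows that the conclusion itself fails, for both series and for all the usual choices of $N(n)$.

We prove the result, almost everywhere on $\{f>0\}$, under the condition

$$\mathrm E\{|Y|\log^a(e+|Y|)\}<\infty\quad\text{for some }a>1. \tag{2}$$

Any finite moment of order greater than one is therefore enough, while the valid part of the argument in [7] requires $\mathrm EY^2<\infty$. The results of [7] for bounded $Y$, and its rates for smooth $f,g$ and square integrable $Y$, are recovered almost everywhere on $\{f>0\}$ with no stronger assumptions. Under $\mathrm E|Y|<\infty$ we obtain convergence in measure.

The proof truncates the whole summand $Y\varphi_N(x,X)$ instead of $Y$, and then needs only a bound on the size of the kernel. The treatment of the random error thus dispenses with the Fejér kernel, Cesàro summability, the asymptotic expansion of the Hermite kernel and the results imported from [8]. For the bias we quote the same two classical theorems as [7]. The deep one, that of Carleson and Hunt, is itself a consequence of the consistency theorem, so every proof must quote it or reprove it (see the Remark in Section 3).

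Our tools are familiar. Differentiation of integrals was applied to kernel regression estimates by Devroye [2] and by Greblicki, Krzyżak and Pawlak [6]; for those estimates a first moment does suffice. Truncation at level $n$ comes from the classical weak law of large numbers, see Feller [3]. The counterexample is a gliding hump construction built on the polynomials of Kolmogorov [11] and Konyagin [12]. We know of no earlier correction of [7].

## 2. Trigonometric series estimate

Let $X$ take values in $Q=[-\pi,\pi]$, and let $\varphi_N(x,y)=D_N(x-y)$, where

$$D_N(t)=\frac1{2\pi}\sum_{|k|\le N}e^{ikt}=\frac{\sin(N+1/2)t}{2\pi\sin(t/2)}.$$

Two properties of this kernel are needed. First, for each interior point $x$ there is $c=c(x)$ such that

$$|\varphi_N(x,y)|\le c\min\{M,\;1+|x-y|^{-1}\}\quad\text{for all }y\text{ and }N. \tag{3}$$

Indeed, the sum gives $|D_N|\le N$. The quotient gives the other bound, because $|x-y|\le\pi+|x|<2\pi$.

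Second, if $u\in L_1\cap L_p$ for some $p>1$, then

$$\int\varphi_N(x,y)u(y)\,dy\to u(x)\quad\text{as }N\to\infty,\text{ for almost all }x. \tag{4}$$

This is the theorem of Carleson [1] and Hunt [10]. For a recent short proof see Fragkos and Krause [4].

## 3. Consistency of trigonometric series estimate

The lemmas and theorems of this section use nothing about the kernel except (3) and (4). Write

$$K=|\varphi_N(x,X)|,\qquad Z=Y\varphi_N(x,X),\qquad B=cM,$$

so that $K\le B$. Constants may depend on $x$ and on the distribution, but not on $n$ or $N$.

**LEMMA 1.** *Let $W\ge0$ be an integrable random variable. For almost every $x$ there is $C$ such that*

$$\mathrm E\{W;\,K>t\}\le C/t\quad\text{for all }t>0\text{ and all }N.$$

PROOF. The measure $A\mapsto\mathrm E\{W;X\in A\}$ is finite and absolutely continuous. By Lebesgue's differentiation theorem, for almost every $x$ there is $C'$ with $\mathrm E\{W;|X-x|\le h\}\le C'h$ for all $h>0$. If $t>2c$, then $K>t$ implies $|X-x|\le2c/t$ by (3). If $t\le2c$, use $\mathrm EW\le2c\,\mathrm EW/t$. ∎

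**LEMMA 2.** *If (2) holds and $M/n\to0$, then $\mathrm E|\hat g(x)-\mathrm E\hat g(x)|\to0$ for almost all $x$.*

PROOF. Split each summand of $\hat g(x)$ according to whether its absolute value exceeds $n$. With $\Delta=\mathrm E\min(|Z|,Z^2/n)$, this gives

$$\mathrm E|\hat g(x)-\mathrm E\hat g(x)|\le\big(n^{-1}\mathrm E\{Z^2;|Z|\le n\}\big)^{1/2}+2\,\mathrm E\{|Z|;|Z|>n\}\le\Delta^{1/2}+2\Delta .$$

We may assume $a\le2$. Then $\ell(t)=\log^a(e+t)$ increases, and $\ell(t)/t$ decreases because $(e+t)\log(e+t)\ge2t$. Hence

$$\min(1,y/t)\le\ell(y)/\ell(t)\qquad(y\ge0,\ t>0).$$

Put $W=|Y|\ell(|Y|)$. For $k\ge0$, on the event $A_k=\{2^{-k-1}B<K\le2^{-k}B\}$ we have

$$\min(|Z|,Z^2/n)\le2^{-k}B\,|Y|\min\Big(1,\frac{|Y|}{2^kn/B}\Big)\le\frac{2^{-k}B\,W}{\ell(2^kn/B)}.$$

Lemma 1 gives $2^{-k}B\,\mathrm E\{W;A_k\}\le2C$, and $Z=0$ outside the union of the $A_k$. Therefore

$$\Delta\le2C\sum_{k\ge0}\frac1{\ell(2^kn/B)}.$$

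Since $\sum_k1/\ell(2^k)<\infty$ and $n/B\to\infty$, the right side tends to zero by dominated convergence. ∎

**THEOREM 1.** *Let $f,g\in L_p$, $p>1$, and let (1) and (2) hold. Then $\hat m(x)\to m(x)$ in probability for almost all $x$ with $f(x)>0$.*

PROOF. We have $\mathrm E\hat g(x)=\int\varphi_N(x,y)g(y)\,dy$. By (4) and Lemma 2, $\hat g(x)\to g(x)$ in probability for almost all $x$. The case $Y\equiv1$ gives $\hat f(x)\to f(x)$. Now divide. ∎

Lemma 1 also gives the bounds needed for the other results. If $\mathrm EY^2<\infty$, take $W=Y^2$. Then, for almost all $x$,

$$\mathrm EZ^2=2\int_0^Bt\,\mathrm E\{Y^2;K>t\}\,dt\le2CB,\qquad\text{so}\quad\operatorname{var}\hat g(x)=O(M/n). \tag{5}$$

By Bernstein's inequality (see [9]), the mean of $n$ independent centred variables, bounded by $b$ and with variances at most $\sigma^2$, exceeds $t$ in absolute value with probability at most $2\exp\{-nt^2/(2\sigma^2+2bt/3)\}$. If $Y$ is bounded, both $b$ and $\sigma^2$ are $O(M)$ for $Z-\mathrm EZ$. So for almost every $x$ there is $\kappa>0$ such that

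$$\mathrm P\{|\hat g(x)-\mathrm E\hat g(x)|>t\}\le2\exp(-\kappa t^2n/M),\qquad0<t\le1. \tag{6}$$

Both (5) and (6) apply to $\hat f$ as well.

**THEOREM 2.** *Let $Y$ be bounded and $f\in L_p$, $p>1$. Let $N(n)\to\infty$ and $\sum_n\exp(-\alpha n/M)<\infty$ for every $\alpha>0$. Then, for almost all $x$ with $f(x)>0$, $\hat m(x)\to m(x)$ almost completely, that is,*

$$\sum_n\mathrm P\{|\hat m(x)-m(x)|>\varepsilon\}<\infty\quad\text{for every }\varepsilon>0.$$

PROOF. Since $Y$ is bounded, $g\in L_p$. By (4) and (6), $\hat g(x)\to g(x)$ and $\hat f(x)\to f(x)$ almost completely. Division is continuous at $(g(x),f(x))$. ∎

*Remark.* Theorem 1 implies the Carleson–Hunt theorem. Given a real $u\in L_p(Q)$, take $X$ uniform, $Y=u(X)$ and $N=\lfloor n^{1/2}\rfloor$. Lemma 2, which does not use (4), gives $\hat f(x)\to1/(2\pi)$ and $\hat g(x)-\mathrm E\hat g(x)\to0$ in probability. So $\hat m(x)\to u(x)$ forces $2\pi\mathrm E\hat g(x)\to u(x)$, which is (4).

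## 4. Hermite series estimate

Now let $X$ be real valued, and let $h_0,h_1,\dots$ be the orthonormal Hermite functions

$$h_k(y)=(-1)^k(2^kk!\,\pi^{1/2})^{-1/2}e^{y^2/2}\frac{d^k}{dy^k}e^{-y^2}.$$

The kernel is $\varphi_N(x,y)=\sum_{k=0}^Nh_k(x)h_k(y)$, and $M=N^{1/2}$.

**LEMMA 3.** *For all $k$ and $y$,*

$$h_k(y)^2\le3(1+y^2)(k+1)^{-1/2}. \tag{7}$$

*Moreover, (3) holds at every real $x$.*

PROOF. We use the classical energy argument for the equation $h_k''+(2k+1-y^2)h_k=0$. The function $F=h_k'^2+(2k+1-y^2)h_k^2$ has derivative $-2yh_k^2$, so $F(y)\le F(0)$. Parity and the values

$$h_{2j}(0)^2=\pi^{-1/2}4^{-j}\binom{2j}{j}\le(2j+1)^{-1/2},\qquad h_{2j+1}'(0)^2=(4j+2)h_{2j}(0)^2$$

give $F(0)\le2(k+1)^{1/2}$. This proves (7) for $y^2\le k$. For $y^2>k$, use

$$h_k(y)^2\le2\|h_k\|_2\|h_k'\|_2\le2(2k+1)^{1/2},$$

which holds because $\|h_k'\|_2^2=\int(2k+1-y^2)h_k^2\,dy\le 2k+1$.

Now apply (7) to the sum defining $\varphi_N$ and to the Christoffel–Darboux formula

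$$(x-y)\varphi_N(x,y)=\Big(\frac{N+1}2\Big)^{1/2}\{h_{N+1}(x)h_N(y)-h_N(x)h_{N+1}(y)\}.$$

We get $|\varphi_N(x,y)|\le c_1(x)(1+|y|)\min(M,|x-y|^{-1})$. Since $1+|y|\le(1+|x|)(1+|x-y|)$ and $M\ge1$, (3) follows. ∎

For the bias we quote Szegő's equiconvergence theorem. Let $I$ be an open interval of length $2\pi$, let $x\in I$, and put $\nu=\lfloor(2N)^{1/2}\rfloor$. Then, for every $u\in L_1(\mathbb R)$,

$$\int\{\varphi_N(x,y)-1_I(y)D_\nu(x-y)\}\,u(y)\,dy\to0\quad\text{as }N\to\infty. \tag{8}$$

This is [14, Theorem 9.1.6] applied to $e^{y^2/2}u(y)$, with the local Dirichlet integral there rewritten as a Fourier partial sum by the Riemann–Lebesgue lemma.

**THEOREM 3.** *Theorems 1 and 2 hold for the Hermite series estimate, with $M=N^{1/2}$.*

PROOF. Lemma 3 gives (3). The Carleson–Hunt theorem and (8) give (4) on each interval $I$, and hence on the line. So the proofs of Section 3 apply unchanged. ∎

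## 5. Convergence rate

Let $s\ge1$ be an integer. Call $u\in L_2$ *$s$-smooth* if its coefficients $u_k$ satisfy

$$\sum_k|k|^{2s}|u_k|^2<\infty\ \ \text{(trigonometric series)},\qquad\sum_kk^s|u_k|^2<\infty\ \ \text{(Hermite series)}.$$

This covers the smoothness assumptions used in [7]. By integration by parts and Bessel's inequality, the first condition holds if the periodic extension of $u$ has a square integrable weak derivative of order $s$. In the same way, the second holds if $(y-d/dy)^su\in L_2$.

**THEOREM 4.** *For either series, let $f$ and $g$ be $s$-smooth, $\mathrm EY^2<\infty$ and $M\asymp n^{1/(2s)}$. Put $r_n=n^{-(2s-1)/(4s)}$. Then, for almost all $x$ with $f(x)>0$ and every $\varepsilon>0$,*

$$\mathrm P\{|\hat m(x)-m(x)|>\varepsilon\}=O(r_n^2),\qquad|\hat m(x)-m(x)|=O(r_n)\ \text{in probability}.$$

*If $Y$ is bounded, then also $\sum_n\mathrm P\{|\hat m(x)-m(x)|>\varepsilon r_n\log n\}<\infty$.*

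PROOF. Let $u$ be $f$ or $g$. By the Cauchy–Schwarz inequality, with (7) in the Hermite case, the expansion of $u$ converges absolutely at every point, and its sum is $u$ almost everywhere. The squared tail is $O(\sum_{k>N}k^{-2s})$ for the trigonometric series and $O(\sum_{k>N}k^{-s-1/2})$ for the Hermite series. Both are $O(M^{1-2s})=O(r_n^2)$.

Since $M/n\asymp r_n^2$, (5) shows that $\hat g(x)$ and $\hat f(x)$ have mean squared error $O(r_n^2)$. Division is Lipschitz near $(g(x),f(x))$, so Chebyshev's inequality gives the first two assertions. For the last, use (6) with $t$ a small multiple of $r_n\log n$. ∎

## 6. Inconsistency for integrable responses

Write $S_j$ for the $j$th trigonometric partial sum. We use the following result of Konyagin [12, Lemma 3.5], in the form stated in [13, Theorem D]. Fix $0<\theta<1/2$. For every sufficiently large $J$ there is a trigonometric polynomial $t_J\ge0$, of degree at most $J$ and with mean value 1, such that

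$$\max_{1\le j\le J}S_jt_J(x)>(\log J)^\theta\quad\text{for all }x. \tag{9}$$

For the first assertion below, any lower bound tending to infinity would do, and such polynomials go back to Kolmogorov [11]. Gabdullin [5] has recently reached the order $(\log J)^{1/2}$.

We also need a consequence of (8) for the Hermite kernel. By the uniform boundedness principle on $L_1(\mathbb R)$, for each $x\in I$ there is $c_2(x)<\infty$ such that

$$|\varphi_N(x,y)-1_I(y)D_\nu(x-y)|\le c_2(x)\quad\text{for all }N\text{ and almost all }y. \tag{10}$$

**THEOREM 5.** *For either series, let (1) hold and let $N(n+1)/N(n)\to1$. There is a pair $(X,Y)$, with $X$ uniform on $Q$, $\mathrm E|Y|<\infty$ and $m=0$, such that for almost every $x\in Q$*

$$|\hat m(x)|\to\infty\ \text{in probability along a sequence of sample sizes depending on }x.$$

*If moreover $N(n)=\lfloor n^\beta\rfloor$ and $0\le a<1/2$, the pair can be chosen with $\mathrm E\{|Y|\log^a(e+|Y|)\}<\infty$.*

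Here $f$ and $g=0$ lie in every $L_p$, so this contradicts Theorems 1 and 5 of [7]. The idea is to put into $Y$ a polynomial with large partial sums, and to cancel its conditional mean on an event too rare to appear in the sample.

PROOF. Let $\nu=\nu(n)$ be $N$ for the trigonometric series and $\lfloor(2N)^{1/2}\rfloor$ for the Hermite series. Then $\nu\to\infty$, $\nu/n\to0$ and $\nu(n+1)/\nu(n)\to1$.

Let $U$ be uniform on $[0,1]$ and independent of $X$, and let $(X_i,U_i)$ be independent copies of $(X,U)$. For $V=V(X,U)$ put

$$\Lambda_nV=\frac1n\sum_{i=1}^nV(X_i,U_i)D_\nu(x-X_i).$$

Since $|D_\nu|\le\nu$ and $\mathrm ED_\nu^2(x-X)=(2\nu+1)/(4\pi^2)\le\nu$,

$$\mathrm E|\Lambda_nV|\le\nu\,\mathrm E|V|,\qquad\operatorname{var}\Lambda_nV\le(\nu/n)\sup V^2. \tag{11}$$

*Construction.* We define bounded variables $V_k$, increasing integers $b_k$ and numbers $q_k=2^{-k}/b_k$, starting from $b_0=1$. At stage $k\ge1$, choose $J$ so large that $\psi=4\pi k(\log J)^{-\theta}t_J$ has mean value at most $q_{k-1}$. Put

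$$\gamma=\sup|V_1+\dots+V_{k-1}|+\sup\psi .$$

Let $n_0$ be the least integer greater than $b_{k-1}$ such that

$$(1+\gamma^2)\nu(n)\le n\quad\text{and}\quad\nu(n+1)\le(1+1/J)\nu(n)\qquad\text{for all }n\ge n_0.$$

Put $L=\nu(n_0)+1$. For $1\le j\le J$, let $n_j$ be the first $n>n_0$ with $\nu(n)\ge jL$. Since $\nu(n_j-1)<jL$,

$$jL\le\nu(n_j)<(j+1)L. \tag{12}$$

Complete the stage by setting $b_k=n_J$ and

$$V_k=\psi(LX)\big(1-q_k^{-1}1\{U\le q_k\}\big).$$

Then $\mathrm E\{V_k|X\}=0$ and $\mathrm E|V_k|\le2q_{k-1}$. Hence $Y=\sum_kV_k$ is integrable and $m=0$.

*Divergence.* Fix $x\in(-\pi,\pi)$ and a stage $k$. By (9), there is $j$ with $1\le j\le J$ and $(S_j\psi)(Lx)>4\pi k$. Take $n=n_j$, so that $b_{k-1}<n\le b_k$ and $\nu\le n$. Write $Y=G+H+T$, where

$$G=V_1+\dots+V_{k-1}+\psi(LX),\qquad H=-q_k^{-1}\psi(LX)1\{U\le q_k\},\qquad T=\sum_{i>k}V_i.$$

The frequencies of $\psi(L\,\cdot)$ are multiples of $L$, so (12) and (11) give

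$$\mathrm E\Lambda_nG=(2\pi)^{-1}(S_j\psi)(Lx)>2k,\qquad\operatorname{var}\Lambda_nG\le\gamma^2\nu/n\le1 .$$

The other two terms satisfy

$$\mathrm P\{\Lambda_nH\ne0\}\le nq_k\le2^{-k},\qquad\mathrm E|\Lambda_nT|\le2b_k\sum_{i\ge k}q_i\le2 .$$

Markov's inequality, applied to $|\Lambda_nG-\mathrm E\Lambda_nG|+|\Lambda_nT|$, yields

$$\mathrm P\{\Lambda_nY\le k\}\le3/k+2^{-k}.$$

Thus $\Lambda_nY\to\infty$ in probability along the chosen sample sizes. In the trigonometric case $\hat g(x)=\Lambda_nY$. In the Hermite case, (10) with $I=(-\pi,\pi)$ gives $\mathrm E|\hat g(x)-\Lambda_nY|\le c_2(x)\mathrm E|Y|$. In both cases $\hat g(x)\to\infty$ in probability along that sequence. By (4) and Lemma 2, $\hat f(x)\to1/(2\pi)$ in probability for almost all $x\in Q$. This proves the first assertion.

*The logarithmic moment.* Take $\theta\in(a,1/2)$ and put $\Phi(t)=t\log^a(e+t)$. If $N(n)=\lfloor n^\beta\rfloor$, then $\nu(n)=c_3n^\lambda+O(1)$ with $c_3>0$ and $0<\lambda<1$.

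Keep the stages before $k$ fixed and let $J\to\infty$. Since $\sup t_J\le2J+1$, the numbers $\gamma$, $n_0$, $L$, $b_k$ and $\sup|V_k|$ are, in turn, bounded by fixed powers of $J$. Also $\mathrm E|V_k|\le8\pi k(\log J)^{-\theta}$. Hence

$$\mathrm E\Phi(2^k|V_k|)=O\big((\log J)^{a-\theta}\big),$$

and we may choose $J$ so that the left side is at most $2^{-k}$. As in [5], the inequality $|Y|\le\sup_k2^k|V_k|$ then gives $\mathrm E\Phi(|Y|)\le\sum_k2^{-k}=1$. ∎

## 7. Conclusion

When $f,g\in L_p$ and (1) holds, finiteness of $\mathrm E|Y|\log^a(e+|Y|)$ guarantees consistency almost everywhere on $\{f>0\}$ if $a>1$, and does not if $a<1/2$. We leave the range $1/2\le a\le1$ undecided. The same gap remains in Hardy's problem on the growth of Fourier sums of integrable functions, see [5], [13].

Under the original moment assumption, the following weaker conclusion is true.

**COROLLARY.** *Let $\mathrm E|Y|<\infty$ and $f\in L_p$, $p>1$, and let (1) hold. Then, for either series and every $\varepsilon>0$,*

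$$\int\mathrm P\{|\hat m(x)-m(x)|>\varepsilon\}f(x)\,dx\to0 .$$

PROOF. Let $I$ be $(-\pi,\pi)$ in the trigonometric case, and any open interval of length $2\pi$ in the Hermite case. Kolmogorov's inequality for conjugate functions (see [15]) gives

$$\operatorname{meas}\{x\in I:|S_\nu u(x)|>\varepsilon\}\le C\|u\|_{L_1(I)}/\varepsilon$$

with an absolute constant $C$. Approximating point masses by integrable functions, we obtain

$$\operatorname{meas}\Big\{x\in I:\Big|\sum_jw_jD_\nu(x-y_j)\Big|>\varepsilon\Big\}\le\frac C\varepsilon\sum_j|w_j|. \tag{13}$$

Write $Y=Y'+Y''$ with $Y''=Y1\{|Y|>t\}$, and split $g$ and $\hat g$ accordingly. Since $|g'|\le tf$, the proof of Theorem 1 shows, for each fixed $t$, that $\hat g'\to g'$ in the measure $dx\times\mathrm P$ over $I$.

As $t\to\infty$, $\mathrm E|Y''|\to0$. Hence $g''\to0$ in $L_1$. By (13), together with (10) in the Hermite case, also $\hat g''\to0$ in measure, uniformly in $n$. Thus $\hat g\to g$ in measure over $I$, and likewise $\hat f\to f$. It follows that $\hat m\to m$ in measure over $I\cap\{f>0\}$. Since $f$ is integrable, this proves the assertion. ∎
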